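# Regret-based dynamics in potential games: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Mas-Colell (2003) proved that regret-based strategies lead to Nash equilibria in two-person potential games, in continuous and in discrete time. We obtain both results, including convergence of the realized payoff, from one short deterministic argument. It needs no rate of decay for the regrets and no theory of differential inclusions. It rests on the fact that the potential takes finitely many values on the equilibria. We also shorten the proof of their theorem on correlated equilibria.

*JEL classification:* C7; C6

## 1. Introduction

A regret-based strategy puts weight on the actions that would have done better than the player's own past play. Such strategies eliminate regret in every game, but need not lead to Nash equilibrium. The main new result of Hart and Mas-Colell (2003), henceforth HM, is that they do so in two-person potential games. This is their Theorem 4.4, which they extend to arbitrary initial conditions in Corollary 4.6 and prove again, for discrete time, as Theorem A.1. Our aim is a single elementary proof of all three statements.

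The idea is as follows. Evaluate the common payoff at the players' average mixed actions. Up to a vanishing error, it grows at a speed equal to the total gain available from unilateral deviations. It therefore eventually cannot fall through any given level that is not an equilibrium payoff. There are only finitely many equilibrium payoffs, so it converges, and the gain must then vanish. Since it does not matter how slowly the error vanishes, the argument applies unchanged to almost every realization of discrete-time play.

We know of two earlier proofs. HM bound the regrets by a renormalized potential and use its rate of decay to construct a corrected Lyapunov function. In discrete time they start afresh, using a submartingale, Azuma's inequality and the Borel–Cantelli lemma. Closest to our proof is that of Viossat and Zapechelnyuk (2013), who observe that an action with positive regret is an approximate best reply. They then invoke two theorems of Benaïm et al. (2005): limit sets of perturbed solutions of a differential inclusion are internally chain transitive, and in potential games such sets consist of equilibria. Leslie and Collins (2006) treat weakened fictitious play in a similar way.

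We keep the observation of Viossat and Zapechelnyuk and replace that theory by the two short steps of Proposition 4.2. The first is an elementary form of the principle, found in Benaïm et al. (2005), that a Lyapunov function withstands vanishing perturbations if its critical values contain no interval. The second is the argument of Barbălat (1959), which HM also use. The choice of the common payoff as Lyapunov function goes back to Monderer and Shapley (1996). Recent convergence results of Anagnostides et al. (2025) and Lin et al. (2026) address a different question, the behavior of the current mixed actions when regret-matching is run on expected payoffs.

Section 2 sets up the model. Section 3 isolates the one property of regret-based play that we need, and Section 4 derives the main theorem from it. Section 5, which is independent of the main theorem, treats correlated equilibria. Section 6 contains remarks, and Appendix A covers discrete time. No result of HM is assumed.

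## 2. Model

### 2.1. Preliminaries

Let $\Gamma$ be a finite game with action sets $S^i$ and payoff functions $u^i$ on $S:=\prod_i S^i$. Payoffs are extended linearly to $\mathbb R^S$. We write $\Delta(A)$ for the set of probability distributions on $A$, and $\|\cdot\|$ for the $l^1$-norm and the operator norm it induces. The marginals of $z\in\Delta(S)$ on the actions of player $i$ and of the others are $z^i$ and $z^{-i}$. The expression $u^i(x,y)$ is the payoff of the product $x\times y$. A path *converges to a set* if its distance from that set tends to zero.

### 2.2. Dynamics

The current play $q(t)\in\Delta(S)$ and the average play $z(t)\in\Delta(S)$ are related by

$$t\,\dot z(t)=q(t)-z(t),\qquad t\ge 1. \tag{2.1}$$

Here $q$ is measurable and $z$ is locally absolutely continuous. Relations involving derivatives are meant to hold almost everywhere. Each player $i$ under consideration randomizes independently of the others, so $q=q^i\times q^{-i}$.

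## 3. Regret-based strategies

### 3.1. Regrets

The *regret vector* $D^i(z)$ of player $i$ has coordinates

$$D^i_k(z):=u^i(k,z^{-i})-u^i(z),\qquad k\in S^i.$$

It is linear in $z$. Averaging over $k$ shows that

$$q^i\cdot D^i(q)=0\qquad\text{whenever } q=q^i\times q^{-i}. \tag{3.1}$$

### 3.2. Potential functions

As in HM, a *potential function* is a map $P:\mathbb R^m\to\mathbb R$ such that:

- (P1) $P$ is $C^1$, zero on the non-positive orthant $\mathbb R^m_-$, and positive elsewhere.
- (P2) Outside $\mathbb R^m_-$, $\nabla P(x)\ge0$ and $\nabla P(x)\cdot x>0$.
- (P3) $P(x)$ depends only on the positive part $[x]_+$.
- (P4) Outside $\mathbb R^m_-$, $\rho_1P(x)\le\nabla P(x)\cdot x\le\rho_2P(x)$, for constants $0<\rho_1\le\rho_2$.

By (P3), lowering a non-positive coordinate does not change $P$. Hence

$$\nabla_kP(x)=0\qquad\text{whenever } x_k\le0. \tag{3.2}$$

In particular $\nabla P$ vanishes on $\mathbb R^m_-$, and the inequalities in (P4) hold everywhere.

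### 3.3. The strategies and their basic property

Player $i$ uses a *regret-based strategy* if, for some potential function $P^i$, the mixed action $q^i(t)$ is proportional to $\nabla P^i(D^i(z(t)))$ whenever he has some positive regret. All we need from such a strategy is that

$$\limsup_{t\to\infty}\ \max_k D^i_k(z(t))\ \le\ 0\ \le\ \liminf_{t\to\infty}\ q^i(t)\cdot D^i(z(t)). \tag{3.3}$$

The following computation is that of HM (Theorem 3.1 and Lemma 3.3).

**Lemma 3.1.** *If player $i$ has some positive regret at time $t_0$ and uses a regret-based strategy afterwards, then (3.3) holds.*

**Proof.** Put $d:=D^i(z)$ and $\pi:=P^i(d)$, so that $t\dot d=D^i(q)-d$. As long as $\pi>0$, the gradient $\nabla P^i(d)$ is proportional to $q^i$, and (3.1) gives $t\dot\pi=-\nabla P^i(d)\cdot d$. By (P4),

$$\pi(t_0)(t_0/t)^{\rho_2}\le\pi(t)\le\pi(t_0)(t_0/t)^{\rho_1}.$$

Thus $\pi$ never reaches $0$, and $q^i\cdot d>0$ for all $t>t_0$ by (P2). Also $\pi\to0$, so by (P1) every limit point of the bounded path $d$ is non-positive. □

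## 4. Nash equilibria

Let $\Gamma$ be a two-person potential game: there is a function $u$ such that each $u^i-u$ depends only on the opponent's action. Replacing $u^i$ by $u$ changes neither the regrets nor the equilibria. Following HM, we therefore take $u^1=u^2=u$, and "payoff" refers to $u$. (Positive weights on the players' payoffs can be absorbed in the $P^i$.)

### 4.1. A criterion for convergence

We begin with a special case of a fact familiar in quadratic programming (see Luo and Tseng, 1992).

**Lemma 4.1.** *The game has finitely many Nash equilibrium payoffs.*

**Proof.** Let $(x,y)$ and $(x',y')$ be equilibria with the same supports. Then $x'$ is a best reply to $y$, and $y$ is a best reply to $x'$, so $u(x,y)=u(x',y)=u(x',y')$. There are finitely many pairs of supports. □

**Proposition 4.2.** *Let a solution of (2.1) satisfy (3.3) for both players. Then there is a number $\bar v$ such that $(z^1(t),z^2(t))$ converges to the set of Nash equilibria with payoff $\bar v$, and $u(z(t))\to\bar v$.*

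**Proof.** The total gain from deviating,

$$G(x,y):=\max_k u(k,y)+\max_l u(x,l)-2u(x,y),$$

is Lipschitz and non-negative, and it vanishes exactly at the Nash equilibria. Take $\log t$ as the new time variable, so that $\dot z=q-z$. Put $w:=u(z^1,z^2)$ and $g:=G(z^1,z^2)$.

Since $q^i\cdot D^i(z)\le\max_kD^i_k(z)$, both quantities tend to $0$ by (3.3). That is, each of

$$u(q^1,z^2),\qquad \max_k u(k,z^2),\qquad u(z^1,q^2),\qquad \max_l u(z^1,l)$$

equals $u(z)+o(1)$. By bilinearity $\dot w=u(q^1,z^2)+u(z^1,q^2)-2w$, and therefore

$$\dot w=g+o(1),\qquad u(z)=w+g/2+o(1). \tag{4.1}$$

*Step 1: $w$ converges.* Otherwise Lemma 4.1 provides a number $c$, strictly between $\liminf w$ and $\limsup w$, that is not an equilibrium payoff. By compactness there is a $\delta>0$ such that $G(x,y)\ge\delta$ whenever $|u(x,y)-c|\le\delta$. From some time on, (4.1) then gives $\dot w>0$ whenever $|w-c|\le\delta$. After that time $w$ cannot pass from above $c$ to below $c$, which contradicts the choice of $c$.

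*Step 2: $g\to0$.* Since $\dot z$ is bounded, $g$ has a Lipschitz constant $L$. For fixed $h>0$,

$$g(t)\le\frac1h\int_t^{t+h}g+Lh=\frac{w(t+h)-w(t)}h+o(1)+Lh.$$

By Step 1, $\limsup g\le Lh$, and $h$ is arbitrary.

Let $\bar v:=\lim w$. At every limit point of $(z^1,z^2)$ we have $G=0$ and $u=\bar v$. Finally, $u(z)\to\bar v$ by (4.1). □

### 4.2. The main theorem

**Theorem 4.3** (HM, Theorem 4.4). *In a two-person potential game, let each player have some positive regret at $t=1$ and use a regret-based strategy. Then, for some $\bar v$, the pair $(z^1(t),z^2(t))$ converges to the set of Nash equilibria with payoff $\bar v$, and $u(z(t))\to\bar v$.*

**Proof.** Combine Lemma 3.1 and Proposition 4.2. □

For general initial conditions HM prescribe the following rule. Player $i$ plays a fixed mixed action $\bar y^i$ until the first time $T^i\le\infty$ at which $\max_kD^i_k(z(t))\ge1/t$. From then on he uses a regret-based strategy.

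**Corollary 4.4** (HM, Corollary 4.6). *Under this rule, the conclusion of Theorem 4.3 holds for every $z(1)$.*

**Proof.** We check (3.3) for each player. If $T^i<\infty$, use Lemma 3.1. If $T^i=\infty$, then $\max_kD^i_k(z(t))<1/t$ throughout. Moreover, $t\,\bar y^i\cdot D^i(z(t))$ is constant, since its derivative is $\bar y^i\cdot D^i(q)=0$ by (2.1) and (3.1). Hence $q^i\cdot D^i(z)\to0$. □

## 5. Correlated equilibria

We return to an arbitrary finite game and fix a player $i$. For distinct $j,k\in S^i$, his *conditional regret* is

$$C_{jk}(z):=\sum_{s^{-i}}\big[u^i(k,s^{-i})-u^i(j,s^{-i})\big]\,z(j,s^{-i}).$$

Let $P$ be a potential function of the vector $C(z)$. Let $Q(z)$ be the matrix with off-diagonal entries $\nabla_{(j,k)}P(C(z))$ and zero row sums. It is continuous in $z$ and vanishes when $C(z)\le0$. A *conditional regret-based strategy* requires the row vector $q^i$ to solve

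$$\dot q^i=q^iQ(z)\qquad\text{while some conditional regret is positive.} \tag{5.1}$$

HM derive the next result from estimates that are uniform over all Markov chains (their Appendix B). By compactness it is enough to consider one chain at a time.

**Theorem 5.1** (HM, Theorem 5.1). *Under (2.1) and (5.1), $\limsup_{t\to\infty}\max_{j\ne k}C_{jk}(z(t))\le0$, whatever the other players do.*

**Proof.** Put $\pi:=P(C(z))$ and $f:=q^iQ(z)$. By linearity of $C$ and (P4),

$$t\dot\pi=\nabla P(C(z))\cdot\big(C(q)-C(z)\big)\le\sum_k f_k\,u^i(k,q^{-i})-\rho_1\pi.$$

If $f\to0$, the derivative of $t^{\rho_1}\pi$ is at most $o(t^{\rho_1-1})$. Then $\pi\to0$, which gives the result.

It suffices to prove that $f(t_n)\to0$ whenever $t_n\to\infty$ and $z(t_n)$ converges, say to $\bar z$. Put $\bar Q:=Q(\bar z)$. If $C(\bar z)\le0$, then $\bar Q=0$ and we are done. Otherwise fix $T>0$. Since $\|\dot z\|\le2/t$, we have $z\to\bar z$ uniformly on the intervals $[t_n-T,t_n]$. For large $n$, (5.1) therefore applies on them, and

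$$\frac{d}{dt}\Big[q^i(t)e^{(t_n-t)\bar Q}\Big]=q^i(t)\big(Q(z(t))-\bar Q\big)e^{(t_n-t)\bar Q}\to0$$

uniformly. Hence $q^i(t_n)=q^i(t_n-T)e^{T\bar Q}+o(1)$, and

$$\limsup_n\|f(t_n)\|\le\|e^{T\bar Q}\bar Q\|.$$

The right-hand side tends to $0$ as $T\to\infty$. Indeed, the non-zero eigenvalues of $\bar Q$ have negative real parts by Gershgorin's theorem. The Jordan blocks for the eigenvalue $0$ are trivial, because the matrices $e^{T\bar Q}$ are stochastic and thus bounded. □

If all players use such strategies, it follows that $z(t)$ converges to the set of correlated equilibria.

## 6. Remarks

(a) Lemma 4.1 replaces the quantitative part of HM's proof: their Lemma 4.3, the renormalization of $P^i$ to achieve $\max_kx_k\le P^i(x)$, and the correction terms in the Lyapunov function. This is especially helpful in discrete time. The renormalized potential is not differentiable at the origin, whereas the Taylor estimate used there requires smoothness.

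(b) Neither inequality in (3.3) can be dropped from Proposition 4.2. Consider the $2\times2$ game that pays $1$ on the diagonal and $0$ off it. Cycling through the two diagonal cells with frequencies $2/3$ and $1/3$ satisfies the left inequality. Doing the same with the off-diagonal cells satisfies the right one. In neither case do the limiting marginals form an equilibrium.

## Appendix A. Discrete-time dynamics for potential games

Let $s_n\in S$ be the actions realized in period $n$, and let $h_n$ be the history through that period. Identify $s_n$ with the corresponding unit vector, and put $z_n:=(s_1+\dots+s_n)/n$. Given $h_n$, the players draw their next actions independently. HM's rule is that $q^i_1$ is arbitrary and

$$q^i_{n+1}=\begin{cases}\nabla P^i(D^i(z_n))\,/\,\|\nabla P^i(D^i(z_n))\| & \text{if $i$ has some positive regret at } z_n,\\ z^i_n&\text{otherwise.}\end{cases} \tag{A.1}$$

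They assume in addition that $P^i$ is $C^2$. We assume only that $\nabla P^i$ is Lipschitz on bounded sets. This also admits ordinary regret-matching, where $P^i(x)=\sum_k[x_k]_+^2$.

**Theorem A.1** (HM, Theorem A.1). *Let both players of a two-person potential game follow (A.1). Then almost surely there is a number $\bar v$ such that $(z^1_n,z^2_n)$ converges to the set of Nash equilibria with payoff $\bar v$, and both $u(z_n)$ and $u(z_n^1,z_n^2)$ tend to $\bar v$.*

The first two steps of the proof verify the two halves of (3.3). Step 1 is the standard no-regret estimate (Blackwell, 1956; Hart and Mas-Colell, 2001), concluded as in Robbins and Siegmund (1971). The persistence of positive regret in Step 2 is noted by Viossat and Zapechelnyuk (2013, Remark 1), who credit Hart and Mas-Colell (2001).

**Proof.** Fix $i$, and write $P:=P^i$, $d_n:=D^i(z_n)$ and $\pi_n:=P(d_n)$. By linearity,

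$$(n+1)\,d_{n+1}=n\,d_n+D^i(s_{n+1}). \tag{A.2}$$

*Step 1: almost surely, $\limsup_n\max_kd_n(k)\le0$.* The gradient $\nabla P(d_n)$ is a multiple, possibly zero, of $q^i_{n+1}$. By (3.1), $\nabla P(d_n)\cdot D^i(s_{n+1})$ has conditional mean zero. Taylor's formula, (A.2) and (P4) give a constant $K$ such that

$$\mathrm E[\pi_{n+1}\mid h_n]\le\pi_n-\frac{\rho_1\pi_n}{n+1}+\frac K{n(n+1)}.$$

Hence

$$\pi_n+\frac Kn+\sum_{r<n}\frac{\rho_1\pi_r}{r+1}$$

is a non-negative supermartingale, and so has a finite limit almost surely. The sum in it is non-decreasing and bounded, so it converges, and therefore $\pi_n$ converges too. The limit of $\pi_n$ is $0$, since the harmonic series diverges. Now use (P1).

*Step 2: almost surely, $d_n(s^i_{n+1})\ge0$ for all $n$.* Let $k:=s^i_{n+1}$. If $d_n$ has a positive coordinate, then $d_n(k)>0$ by (A.1) and (3.2). Since $D^i_k(s_{n+1})=0$, (A.2) gives $d_{n+1}(k)>0$ as well. Thus a player who has some positive regret will always have one.

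If instead $d_n\le0$, it follows that the second line of (A.1) has applied from the start. As $z^i_1$ is the pure action $s^i_1$, the player has repeated that action in every period through $n+1$. Hence $k=s^i_1$ and $d_n(k)=0$.

*Step 3: conclusion.* Fix a realization on which Steps 1 and 2 hold for both players. For $n\le t<n+1$, define

$$q(t):=s_{n+1},\qquad z(t):=\frac{n z_n+(t-n)s_{n+1}}t.$$

This is an exact solution of (2.1), with $z(n)=z_n$ and $\|z(t)-z_n\|\le2/n$. By Steps 1 and 2 it satisfies (3.3) for both players, and Proposition 4.2 applies. □
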